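# How to Fold a Checksum: A Short Proof That Robust Oracle Computations Need No Debate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kalai, and Xi showed that one untrusted prover can convince a weak verifier of the output of an oracle-aided computation, provided that the output survives a small fraction of wrong oracle answers. Their proof system invokes the interactive proof of proximity of Rothblum and Rothblum once for each level of adaptivity.

We give a short proof of their theorem that imports no proof of proximity. The only protocol we import is that of Goldwasser, Kalai, and Rothblum for circuits without oracles. The rest follows from an elementary test, which repeatedly halves a vector while keeping track of its Reed–Solomon checksum and one inner product. The parameters also improve: the circuit depth and the number of tolerated errors enter the communication as a sum instead of a product.

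## 1 Introduction

Supervising an AI system often means checking a computation that is too long to repeat. Such a computation may consult a source with no mathematical description, such as a human expert. For example, a model may summarize a medical literature by combining thousands of expert judgments, choosing each question in light of earlier answers. The supervisor would like to check the summary while consulting the expert only a few times.

The expert is modeled as an oracle. Debate between two provers can verify oracle-aided computations, as long as one debater is truthful [ICA18, BIP24]. A single prover does not suffice in general, since the output may hinge on one oracle answer that the verifier never sees (see [BCG25]). Chen, Kalai, and Xi [CKX26] proved that a single prover does suffice for *robust* computations, whose output is unaffected by a small fraction of wrong answers.

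Their proof rests on two substantial results. The first is the GKR protocol [GKR15]. Something of that strength is necessary, because a circuit that ignores its oracle is robust. The second is the interactive proof of proximity (IPP) of Rothblum and Rothblum [RR20], which accounts for all of the saving in oracle queries. This raises a question:

<center><i>Is there a short, direct route from GKR to robust oracle computations?</i></center>

### 1.1 Our Results

We give such a route to the main theorem of [CKX26], their statistically sound proof system for robust circuits with adaptive queries (their Theorem 4.5). Our Theorem 4.3 has the same hypotheses, and each of its bounds is at least as good; see Table 1. The case $d=1$ recovers their nonadaptive theorem up to polylogarithmic factors. We do not treat their two cryptographic argument systems.

| | [CKX26, Theorem 4.5] | Theorem 4.3 |
|---|---|---|
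| Oracle queries | $\widetilde O(\sigma d/\varepsilon)$ | $O(\sigma d\log(2d)/\varepsilon)$ |
| Communication | $\widetilde O(\sigma(dDm\varepsilon\ell+dm/\varepsilon))$ | $\widetilde O(\sigma(dD+\varepsilon\ell+dm/\varepsilon))$ |
| Rounds | $\widetilde O(dD)$ | $\widetilde O(dD)$ |
| Verifier time | $\widetilde O(\sigma(dDm\varepsilon\ell+dm/\varepsilon+dn))$ | $\widetilde O(\sigma(dD+\varepsilon\ell+dm/\varepsilon+n))$ |
| Prover time | $\mathrm{poly}(S,\sigma)$ | $\mathrm{poly}(S,\sigma)$ |

**Table 1.** The circuit has $n$ inputs, size $S$, depth $D$, and $\ell$ oracle gates in $d$ levels, with queries of at most $m$ bits. It tolerates $\varepsilon\ell\ge1$ wrong answers. The soundness error is $2^{-\sigma}$.

**What is simpler.** In [CKX26], checksums pin down the prover's oracle answers, and a general-purpose IPP is run on top of them. That IPP creates distance of its own, by many parallel runs of GKR and a union bound over a Hamming ball. It then preserves this distance while folding a system of polynomial evaluations.

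We observe that the checksums already supply the distance and can themselves be folded. The IPP is then replaced by Lemma 4.1, whose proof uses only a Vandermonde matrix, a $2\times2$ linear system, and linearity of expectation. Adaptivity takes one further claim.

**Outline of the paper.** Section 2 explains the idea. Section 3 gives definitions and states the two results we import, GKR and parallel repetition. Section 4 contains the proof, and Section 5 lists open questions.

### 1.2 Related Work

**Robust oracle computation.** The closest work is [CKX26], and we keep its outer plan. The prover sends one checksum per level, the levels are checked from last to first, and the prover supplies the sampled queries. The analysis decodes the checksums from first to last. Later protocols for robust computations assume a rewindable prover [GKRX26] or a computationally bounded one [GK26], so they do not give this theorem.

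**Proofs of proximity.** Running GKR and then folding the input is due to Rothblum, Vadhan, and Wigderson [RVW13]. Scrambling one half before each fold, so that errors rarely collide, is the key idea of [RR20], who use pairwise independent permutations and build on [BKS18]. Our test is a stripped-down version of theirs. What we add is to fold the checksum itself under a random translation, with a single linear equation alongside, and the short analysis that this allows.

**Other borrowed tools.** Checksums serve as weak commitments in [RRR16] and are combined with GKR in [BGHK25]. Our rule for folding an inner product comes from [BCCGP16], and BaseFold [ZCF24] similarly carries an evaluation claim through a folding test. Recovering two vectors from two linear combinations is standard in proximity testing [RVW13, AHIV17]. Wood [Woo26] also delegates the last check of a folding test to GKR.

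## 2 Technical Overview

Suppose first that the queries are nonadaptive. Let $z$ be the vector of true oracle answers, and let $\rho\approx\varepsilon\ell$.

**A starting point: one checksum and one equation.** The prover sends a checksum $s$ of the answers, consisting of $O(\rho)$ field elements. At most one vector $y$ near $z$ has this checksum. If the circuit rejects with the answers $z$, then by robustness it also rejects with $y$. Since $y$ is already fixed, one run of GKR is likely to produce a linear equation that $y$ violates. Then no vector near $z$ satisfies both the checksum and the equation. It remains to detect this with about $\ell/\rho$ queries.

**Folding.** Index the entries by an additive subgroup of a field of characteristic 2. The verifier pairs entry $a$ with entry $a+t$, for a random $t$, and replaces each pair by a random linear combination. This halves the length. A Reed–Solomon checksum changes linearly under translation, so a short message from the prover determines the new checksum and the new equation.

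The distance from satisfying both constraints drops mainly when two errors are paired. At length $M$, this costs $O(\rho^2/M)$ in expectation. These losses form a geometric series, so half of the distance survives down to length $O(\rho)$. The prover then sends the whole vector, and the verifier checks one entry.

**Adaptivity.** The verifier cannot compute the queries it needs to ask, so the prover names them. That they were named correctly is an oracle-free statement about the answers at lower levels. We treat this statement in the same way, and continue until no levels remain.

## 3 Preliminaries

We write $|y|$ for the number of nonzero entries of a vector $y$, and $\langle w,y\rangle=\sum_a w(a)y(a)$. The notation $\widetilde O$ hides factors polylogarithmic in the circuit size $S$.

### 3.1 Oracle Circuits and Robustness

An *oracle circuit* $C^O$ has Boolean gates of fan-in at most 2 and $\ell$ oracle gates. Each oracle gate applies $O:\{0,1\}^*\to\{0,1\}$ to a query of at most $m$ bits. The circuit is *$d$-adaptive* if its oracle gates are partitioned into nonempty levels, of sizes $\ell_1,\dots,\ell_d$, so that every path between two oracle gates leads from a lower level to a higher one.

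We use the following conventions, some of which are implicit in [CKX26]. A family is *logspace-uniform* if a logspace machine on input $1^n$ prints the circuit together with its levels. The size satisfies $S\ge n$, and the verifier knows the numerical parameters.

Given $y=(y_1,\dots,y_d)$ with $y_j\in\{0,1\}^{\ell_j}$, run the circuit on $x$ with $y$ in place of the oracle's answers. Let $C(x,y)$ be the output. Let $q_j(x,y_{<j})$ be the list of queries at level $j$, which depends only on $x$ and the lower levels. Both are computed by the oracle-free circuit obtained by turning the oracle gates into inputs.

**Definition 3.1 (Robustness).** $C^O$ is *$\varepsilon$-robust* if $C(x,y)=C^O(x)$ for all $x,y$ such that
$$\sum_{j=1}^d\big|\,y_j-O(q_j(x,y_{<j}))\,\big|\le\varepsilon\ell,$$
where $O$ is applied entrywise.

This formulation is from [GKRX26]. A circuit that is robust in the sense of [CKX26, Definitions 3.2 and 3.3] satisfies it, since their closeness procedure produces every such $y$ by modifying answer bits alone.

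### 3.2 Interactive Proofs

In an interactive proof for a language $\mathcal L$, both parties receive $x$ and may query $O$. If $x\in\mathcal L$, the honest prover must make the verifier accept with probability 1. The *soundness error* is at most $\delta$ if, for $x\notin\mathcal L$, no prover, however powerful, makes it accept with probability above $\delta$.

Running $k$ independent copies in parallel, and accepting only if all accept, reduces the error to $\delta^k$ [Gol99, Appendix C.1]. This fact is information-theoretic, so it holds for every fixed oracle.

We use GKR in its standard form as a reduction (see, e.g., [BGHK25, Theorem 3]).

**Theorem 3.2 ([GKR15]).** Let $\psi$ be a logspace-uniform Boolean circuit of depth $D$ and size $S$, counting inputs. There is a public-coin protocol in which the prover holds an input $u$ that the verifier never reads. The verifier either rejects or outputs a claim $\hat u(p)=\gamma$ about one value of the low-degree extension of $u$, over a field of characteristic 2 and size at most $\mathrm{poly}(S)$. Moreover:

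- if $\psi(u)=1$ and the prover is honest, the verifier always outputs a true claim;
- if $\psi(u)=0$, then against any prover it outputs a true claim with probability at most $1/2$;
- the rounds, communication, and verifier time are $D\cdot\mathrm{polylog}(S)$, and the prover time is $\mathrm{poly}(S)$.

Here $\hat u(p)=\sum_i\chi_i(p)u_i$, where each Lagrange coefficient $\chi_i(p)$ is computable in time $\mathrm{polylog}(S)$. Written in a basis over $\mathbb F_2$, the claim is a system of linear equations in the bits of $u$. We let the verifier announce a random subset of these equations and add them up. A true claim stays true, and a false claim stays false with probability $1/2$.

From now on, therefore, GKR outputs a **parity claim** $\langle w,u\rangle=b$ over $\mathbb F_2$. If $\psi(u)=0$, then with probability at least $1/4$ the verifier rejects or this claim is false. The claim has a description of $\mathrm{polylog}(S)$ bits, from which each bit of $w$ is computable in time $\mathrm{polylog}(S)$.

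### 3.3 Checksums

Fix an integer $\rho\ge1$ and a finite field $\mathbb F$ of characteristic 2, with a basis over $\mathbb F_2$. For a power of two $N\le|\mathbb F|$, let $V_N$ be the span of the first $\log_2N$ basis elements. A *vector of length $N$* is a function $y:V_N\to\mathbb F$. Its checksum is the Reed–Solomon syndrome
$$\mathsf{cksum}(y)=\Big(\sum_{a\in V_N}y(a)\,a^i\Big)_{0\le i<8\rho},\qquad\text{where }0^0=1.$$

**Lemma 3.3.** For every $z$ and $s$, at most one vector $y$ has $\mathsf{cksum}(y)=s$ and $|y-z|<4\rho$.

*Proof.* The difference of two such vectors has checksum zero and fewer than $8\rho$ nonzero entries. Any $8\rho$ or fewer distinct Vandermonde columns $(a^i)_{0\le i<8\rho}$ are linearly independent, so the difference is zero. ∎

## 4 A Doubly-Efficient Interactive Proof for Robust Oracle Circuits

Section 4.1 gives the folding test. Section 4.2 combines it with GKR.

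### 4.1 A Test for a Checksum and One Linear Equation

Let $B$ be the power of two with $36\rho\le B<72\rho$. Call $y$ a **solution** of $(s,w,v)$ if $\mathsf{cksum}(y)=s$ and $\langle w,y\rangle=v$.

**Lemma 4.1.** Let $z,w$ be vectors of length $N\ge B$, and let $s\in\mathbb F^{8\rho}$ and $v\in\mathbb F$. The public-coin test in Figure 1 has the following properties:

- if $z$ is a solution of $(s,w,v)$, the honest prover always makes it accept;
- if no solution $y$ has $|y-z|<\rho$, it rejects with probability at least $1/144$ against any prover;
- it has $O(\log N)$ rounds, communicates $O(\rho\log N)$ field elements, and reads $N/B$ entries of $z$, all after the interaction.

To describe the test, let $y$ have length $2M$ and let $t\in V_{2M}\setminus V_M$. Split $y$ into the halves $y_{\mathsf L}(a)=y(a)$ and $y_{\mathsf R}(a)=y(a+t)$, for $a\in V_M$. Expanding $(a+t)^i$ gives
$$\mathsf{cksum}(y)=\mathsf{cksum}(y_{\mathsf L})+T\,\mathsf{cksum}(y_{\mathsf R}),\tag{1}$$
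where $T$ is the lower triangular matrix with entries $T_{ih}=\binom ih t^{i-h}$. Also, for every $r\in\mathbb F$,
$$\langle rw_{\mathsf L}+w_{\mathsf R},\;y_{\mathsf L}+ry_{\mathsf R}\rangle=\langle w_{\mathsf R},y_{\mathsf L}\rangle+r\langle w,y\rangle+r^2\langle w_{\mathsf L},y_{\mathsf R}\rangle.\tag{2}$$

> **Figure 1: The folding test**
>
> **Input:** $(s,w,v)$, and a vector $z$ to which the verifier has query access.
>
> **The protocol:**
>
> 1. While the current length $2M$ exceeds $B$, perform a *fold*:
>    - The verifier sends a uniform $t\in V_{2M}\setminus V_M$.
>    - The prover sends $c=\mathsf{cksum}(z_{\mathsf R})$, $\alpha=\langle w_{\mathsf R},z_{\mathsf L}\rangle$, and $\beta=\langle w_{\mathsf L},z_{\mathsf R}\rangle$.
>    - The verifier sends a uniform $r\in\mathbb F$. This defines the next instance, of length $M$:
>    $$z'=z_{\mathsf L}+rz_{\mathsf R},\quad s'=(s-Tc)+rc,\quad w'=rw_{\mathsf L}+w_{\mathsf R},\quad v'=\alpha+rv+r^2\beta.$$
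> 2. The prover sends a vector $f$ of length $B$, supposedly the current $z$. The verifier sends a uniform $a\in V_B$.
> 3. The test accepts if $f$ is a solution of the current $(s,w,v)$ and agrees with the current $z$ at $a$.

*Proof.* **Completeness.** By (1) and (2), if $z$ is a solution and the prover is honest, then $z'$ is a solution of $(s',w',v')$. So the final checks pass.

**Soundness.** Let $\Delta$ be the smaller of $\rho$ and the distance from $z$ to the nearest solution, with $\Delta=\rho$ if there is no solution. Let $\Delta'$ be the same quantity after a fold.

**Claim 4.2.** For every instance of length $2M$ and every prover, $\mathbb E[\Delta']\ge\Delta-9\rho^2/M$.

The claim gives soundness as follows. Initially $\Delta=\rho$, and $M$ takes the values $N/2,N/4,\dots,B$. So the final instance has
$$\mathbb E[\Delta]\ge\rho-18\rho^2/B\ge\rho/2.$$
If $f$ is not a solution, the test rejects. Otherwise $f$ differs from the final $z$ in at least $\Delta$ of its $B$ entries. Hence the test rejects with probability at least $\rho/(2B)>1/144$.

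*Proof of Claim 4.2.* By Lemma 3.3, at most one vector $e$ has $|e|<4\rho$ and $\mathsf{cksum}(z+e)=s$. Take this $e$, or $e=0$ if there is none. Note that $e$ is fixed before $t$ is chosen.

Let $X$ count the positions where both $e_{\mathsf L}$ and $e_{\mathsf R}$ are nonzero. A position inside $V_M$ and a position outside it are paired with probability $1/M$, so
$$\mathbb E[X]\le(|e|/2)^2/M\le4\rho^2/M.$$

Now fix $t$ and the prover's message $(c,\alpha,\beta)$. We show that
$$\Delta'\ge\Delta-2X\quad\text{for all but at most two values of }r.\tag{3}$$
This suffices. The exceptional values have probability at most $2/|\mathbb F|\le1/M$ and lose at most $\rho$, so the expected loss is at most $8\rho^2/M+\rho/M\le9\rho^2/M$.

Call $r$ *low* if it gives $\Delta'<\rho$. Only low values can violate the inequality in (3), so assume that there are at least three. Take two of them, $r_1\ne r_2$. For $i=1,2$, let $g_i$ be a solution of the corresponding folded instance with $|g_i-(z_{\mathsf L}+r_iz_{\mathsf R})|<\rho$. Define $y$ by the linear system
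$$y_{\mathsf L}+r_1y_{\mathsf R}=g_1,\qquad y_{\mathsf L}+r_2y_{\mathsf R}=g_2.$$
Taking checksums and solving gives $\mathsf{cksum}(y_{\mathsf L})=s-Tc$ and $\mathsf{cksum}(y_{\mathsf R})=c$. So $\mathsf{cksum}(y)=s$, by (1). The pair $(z_{\mathsf L},z_{\mathsf R})$ satisfies the same system outside a set of fewer than $2\rho$ positions, so $|y-z|<4\rho$. Therefore $y=z+e$.

Let $r$ be any low value. The vector $y_{\mathsf L}+ry_{\mathsf R}$ has checksum $s'$, and its distance from $z'$ is $|e_{\mathsf L}+re_{\mathsf R}|<4\rho$. By Lemma 3.3, it is the solution nearest to $z'$. In particular, the right side of (2) equals $\alpha+rv+r^2\beta$.

These two quadratics in $r$ agree at three points, so their coefficients agree, and $\langle w,y\rangle=v$. Thus $y$ is a solution of $(s,w,v)$, and $|e|\ge\Delta$. For every low $r\ne0$ we conclude that
$$\Delta'=|e_{\mathsf L}+re_{\mathsf R}|\ge|e|-2X\ge\Delta-2X,$$
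which proves (3). ∎

**Efficiency.** There are $\log_2(N/B)$ folds, and every message has $O(\rho)$ field elements. Let $t_i,r_i$ be the coins of the $i$th fold. In terms of the original $z$, the entry needed in step 3 is
$$\sum_{I}\Big(\prod_{i\in I}r_i\Big)\,z\Big(a+\sum_{i\in I}t_i\Big),\tag{4}$$
where $I$ ranges over the $N/B$ subsets of the folds. ∎

### 4.2 The Proof System for Adaptive Queries

**Theorem 4.3.** Let $\varepsilon=\varepsilon(n)\in(0,1]$ and $\sigma\in\mathbb N$. Suppose that $\mathcal L$ is decided by $\varepsilon$-robust, logspace-uniform, $d$-adaptive oracle circuits of size $S$ and depth $D$, with $\ell\ge1/\varepsilon$ oracle gates and queries of length at most $m=\mathrm{poly}(n)$. Then $\mathcal L$ has a public-coin interactive proof with:

- soundness error $2^{-\sigma}$;
- query complexity $O(\sigma d\log(2d)/\varepsilon)$;
- communication complexity $\widetilde O(\sigma(dD+\varepsilon\ell+dm/\varepsilon))$;
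- round complexity $\widetilde O(dD)$;
- verifier running time $\widetilde O(\sigma(dD+\varepsilon\ell+dm/\varepsilon+n))$; and
- prover running time $\mathrm{poly}(S,\sigma)$.

> **Figure 2: The proof system, before repetition**
>
> **Input:** $x\in\{0,1\}^n$, and access to $O$.
>
> **Parameters:** Let $\rho=\lceil\varepsilon\ell/d\rceil$, with $B$ as in Section 4.1. Let $N_j$ be the least power of two that is at least $\max(B,\ell_j)$, and take $|\mathbb F|=\max_jN_j$. Pad level $j$ to length $N_j$ with dummy positions. The circuit ignores these; their query is a symbol $\bot$, and $O(\bot)=0$.
>
> **Notation:** The *record* consists of $x$, the messages so far, the descriptions of the parity claims, and the oracle answers the verifier has received. Let $\tau_j$ be the record at the start of stage $j$. That stage checks a predicate $\psi_j(\tau_j,y_{\le j})$. The first predicate, $\psi_d$, is "$C(x,y)=1$."
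>
> **The protocol:**
>
> 1. The prover computes the true answers $y_1,\dots,y_d$ and sends $s_j=\mathsf{cksum}(y_j)$ for every $j$.
>
> 2. For $j=d,\dots,1$, *stage $j$* consists of $\lceil576\ln(2d)\rceil$ consecutive *trials*. In each trial:
>    - The parties run GKR on $\psi_j$. Write its parity claim as $\langle\tilde w,(\tau_j,y_{<j})\rangle+\langle w,y_j\rangle=b$.
>    - The prover sends the bit $v=\langle w,y_j\rangle$.
>    - The parties exchange the messages of the folding test for $(s_j,w,v)$, the prover using $z=y_j$.
>    - For each position read in (4), the prover names the query at that position, and the verifier submits it to $O$.
>
>    The next predicate $\psi_{j-1}(\tau_{j-1},y_{<j})$ states that, in every trial of stage $j$:
>    - (i) $\langle\tilde w,(\tau_j,y_{<j})\rangle+v=b$;
>    - (ii) the named queries are the corresponding entries of $q_j(x,y_{<j})$; and
>    - (iii) the folding test accepts when the recorded oracle answers are used as the entries of $z$.
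>
> 3. In *stage 0*, the parties run GKR on $\psi_0(\tau_0)$. The verifier knows $\tau_0$ and evaluates the parity claim. It accepts if the claim is true and no run of GKR has rejected.

*Proof.* We show that the protocol in Figure 2 has soundness error at most $7/8$ and meets the stated costs for $\sigma=1$. Since $(7/8)^6<1/2$, the theorem follows by running $6\sigma$ copies in parallel.

**Completeness.** If $x\in\mathcal L$, the true answers satisfy $\psi_d$. If they satisfy $\psi_j$, then they satisfy $\psi_{j-1}$, by the completeness of GKR and of the folding test. So $\psi_0$ holds and the verifier accepts.

**Soundness.** Fix $x\notin\mathcal L$, a prover, and its first message $s_1,\dots,s_d$. Fix also an $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2$ with $\pi(1)=1$. We use it entrywise to round field elements to bits.

We decode the checksums in increasing order. Given $y^*_{<j}$, let
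$$z_j=O(q_j(x,y^*_{<j})).$$
By Lemma 3.3, at most one vector $\bar y_j$ has checksum $s_j$ and $|\bar y_j-z_j|<\rho$. If it exists, put $y_j^*=\pi(\bar y_j)$; otherwise stop. Let $k\in\{0,\dots,d\}$ be the number of levels decoded. All of these vectors are determined before the verifier tosses a coin.

For $0\le j\le k$, let $F_j$ be the event that the verifier rejects before stage $j$ or that $\psi_j(\tau_j,y^*_{\le j})=0$.

**Claim 4.4.** Let $1\le j\le\min(k+1,d)$, and fix any history up to the start of stage $j$. If $j\le k$, assume that $F_j$ holds. Then $F_{j-1}$ holds with probability at least $1-1/(2d)$.

We first deduce soundness. If $k<d$, the claim applies to stage $k+1$ with no assumption. Suppose instead that $k=d$. Since $\pi$ fixes the bits of $z_j$, every level has $|y_j^*-z_j|\le\rho-1<\varepsilon\ell/d$. Robustness gives $C(x,y^*)=0$, so $F_d$ holds and the claim applies to stage $d$.

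In either case, a union bound over at most $d$ stages gives $\Pr[F_0]\ge1/2$. Given $F_0$, the verifier has already rejected, or it rejects in stage 0 with probability at least $1/4$. So it rejects with probability at least $1/8$.

*Proof of Claim 4.4.* Say that a trial *succeeds* if the verifier rejects or one of (i)–(iii) fails for that trial at $y^*_{<j}$. One success implies $F_{j-1}$. It is therefore enough to show that each trial succeeds with probability at least $\frac14\cdot\frac1{144}=\frac1{576}$, whatever happened in earlier trials.

Consider the condition
$$\text{no solution of }(s_j,w,v)\text{ is at distance less than }\rho\text{ from }z_j.\tag{5}$$
If $j=k+1$, then (5) always holds, because decoding stopped at level $j$.

If $j\le k$, then with probability at least $1/4$, GKR rejects or outputs a parity claim that is false for $(\tau_j,y^*_{\le j})$. In the latter case, either (i) fails or $\langle w,y_j^*\rangle\ne v$. As $w$ and $v$ are binary, this inequality says that $\pi(\langle w,\bar y_j\rangle)\ne\pi(v)$. So $\bar y_j$, the only candidate, is not a solution, and (5) holds.

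Thus, with probability at least $1/4$, the trial has succeeded or (5) holds when the folding test begins. Under (5), Lemma 4.1 shows that with probability at least $1/144$ the test would reject on the entries of $z_j$. If (ii) holds at $y^*_{<j}$, then the recorded oracle answers are exactly those entries. So in this event (ii) or (iii) fails. ∎

**Efficiency.** We first check that each predicate has a logspace-uniform circuit of size $\mathrm{poly}(S)$ and depth $D+\mathrm{polylog}(S)$.

- The predicate $\psi_d$ and condition (ii) need one oracle-free copy of $C$, followed by selections and comparisons.
- Conditions (i) and (iii) need the coefficients of the parity claim, the $O(\log S)$ updates of $(s,w,v)$, and the final checks, including (4). Each quantity in these steps is a sum of $\mathrm{poly}(S)$ terms, and each term is computable from earlier quantities in time $\mathrm{polylog}(S)$.

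The predicate $\psi_{j-1}$ does not evaluate $\psi_j$, and the record has length $\mathrm{poly}(S)$ by the count below. So these bounds do not grow from stage to stage.¹

Each of the $O(\log(2d))$ trials in stage $j$ uses $N_j/B$ queries and $\widetilde O(D)$ rounds. It communicates $\widetilde O(D+\rho+mN_j/B)$ bits. Since $N_j\le\max(B,2\ell_j)$, we have
$$\sum_{j=1}^d\frac{N_j}B\le d+\frac\ell\rho\le\frac{2d}\varepsilon,\qquad\text{and also}\qquad d\rho\le\varepsilon\ell+d.$$
Summing over the stages gives the stated queries, rounds, and communication.

Outside GKR, the verifier only tosses coins, forwards queries, and evaluates one parity claim on $\tau_0$. Its time is therefore $n$ plus the communication bound, up to polylogarithmic factors. The prover evaluates $C^O(x)$, folds vectors, and runs the GKR prover, all in time $\mathrm{poly}(S)$. ∎

¹ One logspace machine prints $\psi_j$ from $1^n$ and the $O(\log S)$-bit numbers $j,\rho,m,D,S$. It finds a representation of $\mathbb F$ by exhaustive search. To obtain a family with one circuit per input length, pad the input with zeros to a length $\mathrm{poly}(n)$ that encodes $n$ and these numbers. The zeros contribute nothing to a parity claim, so the verifier skips them.

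## 5 Conclusion

The proof system of [CKX26] for robust oracle circuits follows from GKR and one elementary test. The checksum that fixes the prover's answers also provides the distance that lets the verifier check them. We close with two questions.

- **Rounds.** Each stage runs GKR on a circuit that contains all of $C$. Can the folding test be placed inside a single pass of GKR, giving $\widetilde O(D)$ rounds with an equally short proof?
- **Practical cost.** The test uses only linear algebra, but we delegate its checks to a generic protocol and have not optimized constants. How efficient can a direct implementation be?
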